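# Principal Flows of Concentrated Data on Curved Spaces and at Finite Scales

Claude

*Autonomous unpublished manuscript*

The principal flow of Panaretos, Pham, and Yao is known to reduce to the first principal component when the sample space is Euclidean and the covariance is not localized. We extend this result to curved spaces and finite scales, for data that lie within a small distance $\varepsilon$ of their mean and have a simple leading covariance eigenvalue. The initial velocity of the flow is left free, its length stays below the injectivity radius, and the kernel is smooth and positive over that range. The flow is then governed by an explicit function on a hemisphere of directions. When this function has a unique nondegenerate interior maximum, as it always does for short lengths, the flow exists, is unique, and follows the geodesic in the maximizing direction with relative error $O(\varepsilon)$, uniformly in the length. In constant curvature, the sign of one integral decides whether nearly optimal curves follow the direction of greatest or of least variance. For a Gaussian kernel of scale $h$ in Euclidean space, the change occurs at length $\sqrt{3/2}\,h$. Higher order flows are treated for lengths below the square root of the relevant eigenvalue spacing.

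KEY WORDS: Covariance tensor field; Curvature; Euler–Lagrange method; Principal component analysis; Principal geodesic; Scale space.

## 1. INTRODUCTION

Principal component analysis (PCA) has no single extension to data on a Riemannian manifold. One may retain straightness and use geodesics (Fletcher et al. 2004), or give up straightness in exchange for a closer fit, in the spirit of principal curves (Hastie and Stuetzle 1989). The principal flow of Panaretos, Pham, and Yao (2014) lies between the two. It is a curve of bounded length, issuing from the mean, that maximizes the work done by the leading eigenvector field of a tangent covariance computed at a scale $h$.

The claim of this curve to be a principal component rests on Proposition 5.1 of that article. In Euclidean space, and with $h=\infty$, the maximizer is unique and is a segment of the first principal axis. Since the method is intended for curved spaces and finite scales, three questions remain:

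1. Does the variational problem have exactly one solution? Outside the Euclidean case, the existence and uniqueness result of Panaretos, Pham, and Yao (2014) concerns the Euler–Lagrange initial value problem, locally in time and for a given multiplier.
2. Is the flow still close to a principal direction when the space is curved?
3. Is it still close when $h<\infty$, and up to what length?

Later work has mostly developed new versions of the method. Liu et al. (2017) gave a level set formulation, and Yao and Zhang (2020) used flows for classification. Yao, Eltzner, and Pham (2016) introduced principal sub-manifolds, and Yao, Xia, and Fan (2019) introduced flows with two fixed endpoints. Both of these articles prove a reduction to PCA, again in Euclidean space. Akhøj et al. (2023) observed that the uncentered covariance can lead a flow away from the data. The Euclidean eigenvector field with $h=\infty$ is described by confocal quadrics (Dragović and Gajić 2022). Expansions for concentrated data are available for principal geodesics (Lazar and Lin 2017) and for means (Pennec 2019). We know of no result identifying the optimal flow under curvature or at a finite scale.

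The purpose of this article is to answer the three questions for concentrated data. After fixing definitions (Section 2), we derive the boundary value problem that a maximizer must solve (Section 3). Our main result, Theorem 4.1, identifies the flow on an arbitrary manifold and proves its uniqueness under a nondegeneracy condition (Section 4). The Euclidean result is a limiting case. In constant curvature, we obtain a sharp criterion for the flow to follow the first principal geodesic, together with an exact result for Gaussian populations that needs no concentration (Section 5). Section 6 works out four examples, and all proofs are in the Appendix.

## 2. PRINCIPAL FLOWS

### 2.1 Preliminaries

Let $M$ be a smooth complete Riemannian manifold of dimension $r\ge2$, with distance $d$. Let $X$ be a random point of $M$. Its law may be the empirical distribution of a sample of any size. For a kernel $K$ and a scale $h\in(0,\infty]$, the local tangent covariance is

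$$
\Sigma_h(x)=\frac{\mathbb E\big[K(d(x,X)/h)\,\log_xX\otimes\log_xX\big]}{\mathbb E\big[K(d(x,X)/h)\big]},
$$

with constant weights when $h=\infty$. Fix an order $k$, equal to 1 unless stated otherwise. Let $U$ be the open set on which $\Sigma_h$ is smooth and its $k$th eigenvalue $\lambda(x)$ is simple and positive. On $U$, the corresponding unit eigenvector $e(x)$ is determined up to sign. We write $W=\lambda e$.

### 2.2 Definition of Principal Flows

Choose a starting point $x\in U$ and a sign for $e(x)$. A curve $\gamma:[0,L]\to U$ is *admissible* if it is 1-Lipschitz and $\gamma(0)=x$. The sign of $e$ is continued along the curve.

**Definition 2.1** (Principal Flow of Length $L$). A $k$th principal flow of length $L$ is an admissible curve that maximizes

$$
\mathscr L(\gamma)=\int_0^L\langle\dot\gamma(t),W(\gamma(t))\rangle\,dt .
$$

This is one half of the flow. The other half is obtained from the opposite sign of $e(x)$, and everything below applies to it as well.

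Panaretos, Pham, and Yao (2014) take $L=1$ and maximize over a smaller class: simple, unit speed $C^2$ curves of length at most $L$ with $\dot\gamma(0)=e(x)$. We denote the admissible curves of this kind by $\Gamma$. In the setting of our main theorem, the two classes give the same supremum, but $\Gamma$ may fail to attain it (Proposition 4.1 and Section 6.4). This is why we leave the initial velocity free.

## 3. DETERMINATION OF PRINCIPAL FLOWS

The following result needs no concentration. Its proof adapts standard arguments of optimal control (see Cannarsa and Sinestrari 2004).

**Proposition 3.1.**

(a) Every principal flow is smooth, has unit speed, and satisfies

$$
\mu\,\nabla_{\dot\gamma}\dot\gamma=(\nabla W-\nabla W^\top)\dot\gamma,\qquad \mu=\lambda(\gamma(L)),\qquad \dot\gamma(L)=e(\gamma(L)).\tag{1}
$$

(b) If the closed ball of radius $L$ around $x$ lies in $U$, a principal flow from $x$ exists. It is unique for almost every such $x$.

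The differential equation in (1) is the one derived by Panaretos, Pham, and Yao (2014). The other two conditions fix its multiplier and show that the flow is aligned with the eigenvector at its *final* point. Part (b) does not settle the case of a prescribed starting point, such as the mean, to which we now turn.

## 4. PRINCIPAL FLOWS OF CONCENTRATED DATA

Fix $\bar x\in M$, identify $T_{\bar x}M$ with $\mathbb R^r$, and fix $R$ smaller than the injectivity radius at $\bar x$. We make two assumptions.

**(K)** Either $h=\infty$, or $s\mapsto K(\sqrt s)$ is smooth and positive on a neighborhood of $[0,R^2/h^2]$.

**(D)** $X=\exp_{\bar x}(\varepsilon Z)$, where $|Z|\le1$ and $\mathbb EZ=0$.

Assumption (K) covers the Gaussian kernel, and also the indicator kernel when $R<h$. Assumption (D) says that the data lie within distance $\varepsilon$ of an intrinsic mean $\bar x$.

Let $S=\mathbb E ZZ^\top$ have eigenvalues $s_1\ge\dots\ge s_r$ and orthonormal eigenvectors $e_1,\dots,e_r$, and put $s_{r+1}=0$. Flows start at $\bar x$, with the sign chosen so that $\langle e(\bar x),e_k\rangle>0$. Curves are written in normal coordinates at $\bar x$.

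### 4.1 The First Principal Flow

For a unit vector $u$, let $H_u(t)$ be the Hessian at $\bar x$ of the function $\frac12d^2(\exp_{\bar x}(tu),\cdot)$. Put $\phi(t)=2(t/h)K'(t/h)/K(t/h)$, with $\phi=0$ when $h=\infty$, and define

$$
q_L(u)=\frac1L\int_0^L\Big\{\big(1+\phi(t)\big)\,u^\top Su+t\,\operatorname{trace}\big[S\dot H_u(t)\big]\Big\}\,dt.\tag{2}
$$

This is the PCA criterion $u^\top Su$ with two corrections. The function $\phi$ accounts for the scale, and $\dot H_u$ accounts for the curvature. Let $\mathbb S_+=\{u:|u|=1,\ \langle u,e_1\rangle\ge0\}$.

**Definition 4.1** (Regular Length). Given $\eta>0$, a length $L\in(0,R]$ is *$\eta$-regular* if $s_1-s_2\ge\eta$ and there is a unit vector $u_L$ with $\langle u_L,e_1\rangle\ge\eta$ such that

$$
q_L(u_L)-q_L(u)\ge\eta\,|u-u_L|^2\qquad\text{for all }u\in\mathbb S_+ .
$$

As $L\to0$, the function $q_L$ converges to $u^\top Su$ in $C^2$. Hence, if $s_1>s_2$, all sufficiently short lengths are regular with a common $\eta$, on any manifold and at any scale.

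**Theorem 4.1.** Assume (K) and (D).

(a) For each $\eta>0$ there are $\varepsilon_0,C>0$, depending only on $(M,\bar x,K,h,R,\eta)$, with the following property. If $\varepsilon\le\varepsilon_0$ and $L$ is $\eta$-regular, then there is exactly one first principal flow $\gamma$ of length $L$. It is smooth and simple, and

$$
\Big(\frac1L\int_0^L|\dot\gamma(t)-u_L|^2dt\Big)^{1/2}\le C\varepsilon,\qquad \sup_t|\dot\gamma(t)-u_L|\le C\varepsilon^{2/3}.\tag{3}
$$

In particular, $d\big(\gamma(t),\exp_{\bar x}(tu_L)\big)\le C\varepsilon L$ for all $t\in[0,L]$.

(b) Fix a law for $Z$ with $s_1>s_2$, and fix any $L\in(0,R]$. As $\varepsilon\to0$,

$$
\sup\mathscr L=\frac{L^3}{3}+\varepsilon^2L\max_{\mathbb S_+}q_L+o(\varepsilon^2).
$$

Admissible curves whose work is within $o(\varepsilon^2)$ of the supremum are at uniform distance $o(1)$ from the set of geodesics $\exp_{\bar x}(tu)$, $0\le t\le L$, for which $u$ maximizes $q_L$ on $\mathbb S_+$.

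The constants in (a) depend neither on the sample size nor on $L$. The flow may therefore be shorter than the data cloud, comparable to it, or much longer.

The theorem contains Proposition 5.1 of Panaretos, Pham, and Yao (2014). In Euclidean space with $h=\infty$, we have $q_L(u)=u^\top Su$ and $u_L=e_1$. Shrinking the data and the length by a common factor leaves the left sides of (3) unchanged and sends $\varepsilon$ to zero. Thus $\dot\gamma=e_1$ exactly, for any dataset with $s_1>s_2$ and any length.

The theorem also decides when the problem over $\Gamma$ has a solution.

**Proposition 4.1.** Under the conditions of Theorem 4.1(a), the supremum of $\mathscr L$ over $\Gamma$ equals $\mathscr L(\gamma)$. It is attained if and only if $\dot\gamma(0)=e(\bar x)$, and in that case only by $\gamma$.

### 4.2 Higher Order Principal Flows

For $k\ge2$, the Euclidean result (Panaretos, Pham, and Yao 2014, proposition 5.2) holds up to the square root of the spacing between the $(k-1)$th and $k$th eigenvalues. Flows shorter than this remain canonical under curvature and at finite scale.

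**Theorem 4.2.** Assume (K) and (D), and let $k\ge2$. Suppose that $s_k-s_{k+1}\ge\eta$ and $0<L^2\le\varepsilon^2(s_{k-1}-s_k-\eta)$. Then the conclusions of Theorem 4.1(a) hold for the $k$th principal flow, with $e_k$ in place of $u_L$.

## 5. PRINCIPAL FLOWS IN CONSTANT CURVATURE

Let $M$ be a sphere, a Euclidean space, or a hyperbolic space, with curvature $\kappa$. Put $\psi_\kappa(t)=\sqrt\kappa\,t\cot(\sqrt\kappa\,t)$, $1$, or $\sqrt{-\kappa}\,t\coth(\sqrt{-\kappa}\,t)$, respectively. Then $H_u(t)=uu^\top+\psi_\kappa(t)(\mathrm{Id}-uu^\top)$, so (2) becomes

$$
q_L(u)=\Psi(L)\,u^\top Su+\text{constant},\qquad \Psi(L)=\frac1L\int_0^L\big\{1+\phi(t)-t\psi_\kappa'(t)\big\}\,dt.\tag{4}
$$

The function $\Psi$ does not depend on the data.

**Corollary 5.1.** Assume (K) and (D), and let $0<L\le R$.

(a) If $\Psi(L)\ge\eta$ and $s_1-s_2\ge\eta$, the conclusions of Theorem 4.1(a) hold with $u_L=e_1$. If, moreover, the law of $Z$ is invariant under the reflection $2e_1e_1^\top-\mathrm{Id}$, the flow is exactly $\exp_{\bar x}(te_1)$.

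(b) If $\Psi(L)<0$ and $s_1>s_2$, the nearly optimal curves of Theorem 4.1(b) approach geodesics whose directions are eigenvectors for the *smallest* eigenvalue $s_r$.

For Gaussian populations, a positive result holds exactly and at every scale.

**Proposition 5.1.** Let $X\sim N(0,S)$ in $\mathbb R^r$, with $s_1>\dots>s_r>0$. Let $K(s)=e^{-s^2/2}$ and $0<h<\infty$, and put $\alpha_j=h^2/(s_j+h^2)$ and $\beta_j=s_j\alpha_j$. Suppose that $L^2\le h^2/(\alpha_k+\alpha_r)$ and, if $k\ge2$, that $\alpha_k^2L^2<\beta_{k-1}-\beta_k$. Then the segment $te_k$, $0\le t\le L$, is the unique $k$th principal flow from the origin.

For $k=1$, the condition holds whenever $L^2\le(s_r+h^2)/2$.

## 6. EXAMPLES

Throughout this section we assume $s_1>s_2$.

### 6.1 Euclidean Space With a Gaussian Kernel

Here $\Psi(L)=1-2L^2/(3h^2)$. Take any dataset, let $\ell$ be its radius about the mean, and rescale by $h$, so that $\varepsilon=\ell/h$.

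Fix $\varrho<\sqrt{3/2}$. For all large $h$ and all $L\le\varrho h$, the flow is unique and lies within $C\ell L/h$ of the first principal axis. If instead $L=\varrho h$ with $\varrho>\sqrt{3/2}$, the rescaled nearly optimal curves approach a *last* principal axis as $h\to\infty$. The constant $\sqrt{3/2}$ is therefore sharp.

### 6.2 The Sphere

On the unit sphere with $h=\infty$, we have $\psi_1'\le0$ and so $\Psi\ge1$. For any $R<\pi$ and sufficiently concentrated data, the flow is unique and follows the first principal geodesic, in the sense of (3), for all lengths $L\le R$ at once.

### 6.3 Hyperbolic Space

Let $\kappa=-1$ and $h=\infty$. The function $t\coth t$ is increasing, convex, and asymptotic to $t$. Hence $\Psi$ decreases strictly from 1 to $-\infty$. Its zero solves

$$
\int_0^L\Big(t\coth t-\frac{t^2}{\sinh^2t}\Big)dt=L,
$$

which gives $L\approx2.57$. Beyond this length, even the unlocalized flow selects the direction of least variance as $\varepsilon\to0$.

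### 6.4 Planar Shapes

The space of planar shapes with at least four landmarks is a complex projective space of complex dimension at least two and holomorphic curvature 4. Let $h=\infty$ and $L<\pi/2$. The Hessian $H_u(t)$ has eigenvalue 1 on $u$, eigenvalue $\psi_4(t)$ on $iu$, and eigenvalue $\psi_1(t)$ on their orthogonal complement. With $m_\kappa=L^{-1}\int_0^Lt\psi_\kappa'(t)\,dt$, we have $m_4<m_1<0$ and

$$
q_L(u)=(1-m_1)\,u^\top Su-(m_1-m_4)\,(iu)^\top S(iu)+\text{constant}.
$$

Suppose that $ie_1$ is not an eigenvector of $S$. Then $e_1$ is not a critical point of $q_L$, so $u_L\ne e_1$ at every regular length. For fixed $L$, curvature thus turns the flow away from the first principal geodesic by an angle that does not vanish with $\varepsilon$.

Since $e(\bar x)\to e_1$ while $\dot\gamma(0)\to u_L$, Proposition 4.1 shows that the problem over $\Gamma$ has no solution for small $\varepsilon$.

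## 7. DISCUSSION

For concentrated data, the principal flow performs PCA with the corrected criterion (2). In constant curvature the correction only multiplies the usual criterion, but the factor can be negative. Since $\Psi$ can be computed before any data are seen, the condition $\Psi(L)>0$ offers a rule for choosing the length together with the scale.

The results have limits. The constants $\varepsilon_0$ and $C$ are not explicit. At lengths that are not regular, we describe nearly optimal curves but do not claim that a maximizer exists or is unique. For non-Gaussian data that are widely spread relative to the scale or the curvature, we have only Proposition 3.1.

## APPENDIX

### Proofs of Formal Statements

*Proof of Proposition 3.1.* On the two-sheeted cover of $U$ formed by the pairs $(x,\pm e(x))$, the field $W$ is smooth. There $\mathscr L$ is a line integral, unchanged by monotone reparameterization.

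A curve shorter than $L$ can be prolonged along $e$ with a gain in work, so a flow has unit speed. A curve with energy $\mathscr E=\int_0^L|\dot\gamma|^2\le L$ has length at most $L$. A flow therefore also maximizes $\mathscr L$ among $H^1$ curves from $x$ with $\mathscr E\le L$. For a variation field $\zeta$,

$$
D\mathscr L[\zeta]=\big[\langle W,\zeta\rangle\big]_0^L-\int_0^L\langle(\nabla W-\nabla W^\top)\dot\gamma,\zeta\rangle,\qquad \tfrac12D\mathscr E[\zeta]=\int_0^L\langle\dot\gamma,\nabla_t\zeta\rangle .
$$

On fields with $\zeta(0)=0$ we have $D\mathscr E\neq0$, so $D\mathscr L=\frac\mu2D\mathscr E$ there, for some $\mu\ge0$. It follows that $\mu\dot\gamma$ is absolutely continuous, that the differential equation in (1) holds, and that $\mu\dot\gamma(L)=W(\gamma(L))\ne0$. Thus $\mu=\lambda(\gamma(L))>0$, and (a) follows.

A maximizer exists whenever a maximizing sequence stays in a compact subset of $U$. Indeed, a subsequence converges uniformly, its velocities converge weakly, and $\mathscr L$ passes to the limit. This gives existence in (b).

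Choose the sign of $e$ continuously near $x$, and let $V(x)$ be the maximal work. From a nearby point $x'$, one may travel to $x$ and then follow a flow for the remaining length. This shows that $V$ is locally Lipschitz, hence differentiable almost everywhere.

Let $\gamma$ be a flow from a point $x$ of differentiability. By the implicit function theorem, any $\zeta(0)\in T_xM$ is the initial value of the variation field of a family $\gamma_s$ with $\mathscr E(\gamma_s)=L$. We have $V(\gamma_s(0))\ge\mathscr L(\gamma_s)$, with equality at $s=0$. Differentiating and using (1) gives $\nabla V(x)=\mu\dot\gamma(0)-W(x)$. This determines $\mu$ and $\dot\gamma(0)$, and hence $\gamma$. □

We next prepare the proofs of Theorems 4.1 and 4.2. Positive constants $c,C$ depend only on $(M,\bar x,K,h,R,\eta)$ unless indicated.

Use the orthonormal frame obtained by parallel transport along rays from $\bar x$. Let $\Theta(x)$ convert coordinate components to frame components. Then $\Theta(0)=\mathrm{Id}$ and, by the Gauss lemma, $\Theta(x)x=\Theta(x)^\top x=x$.

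**Lemma A.1.** For small $\varepsilon$, on a ball of radius slightly larger than $R$, we have in this frame

$$
\Sigma_h(x)=xx^\top+\varepsilon^2B(x,\varepsilon).
$$

Here $B$ is smooth, and each of its derivatives is bounded uniformly in the law of $Z$. Moreover, $B(0,0)=S$ and $\int_0^1u^\top B(Ltu,0)u\,dt=q_L(u)$.

*Proof.* The logarithm and the squared distance are smooth away from the cut locus. So $\Sigma_h$ is smooth in $(x,\varepsilon)$, with uniform bounds. At $\varepsilon=0$ it equals $xx^\top$, and its $\varepsilon$-derivative is linear in $\mathbb EZ=0$. Taylor's formula now defines $B$, and clearly $B(0,0)=S$.

Let $F(t,y)=\frac12d^2(\exp_{\bar x}tu,\exp_{\bar x}y)$. Then

$$
F=\tfrac12t^2-t\langle u,y\rangle+\tfrac12y^\top H_u(t)y+O(|y|^3),
$$

and the expansion can be differentiated in $t$. At $x=tu$, the $u$-component of $\log_xX$ is $-\partial_tF(t,\varepsilon Z)$. Its square is

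$$
t^2-2t\varepsilon\langle u,Z\rangle+\varepsilon^2\big\{\langle u,Z\rangle^2+tZ^\top\dot H_u(t)Z\big\}+O(\varepsilon^3).
$$

The normalized weight has mean one and equals $1-\varepsilon\langle u,Z\rangle K'(t/h)/\{hK(t/h)\}+O(\varepsilon^2)$. Multiplying and taking expectations shows that $u^\top B(tu,0)u$ is the integrand in (2). □

Now rescale by setting $z(t)=\gamma(Lt)/L$, $\delta=\varepsilon/L$, and $B_z=B(Lz,\varepsilon)$. Divide the covariance by $L^2$ and the work by $L^3$, keeping the symbols $\lambda,e,W$. The covariance becomes $zz^\top+\delta^2B_z$. The work and the energy become

$$
J(z)=\int_0^1\langle W(z),v\rangle\,dt,\qquad \mathscr E(z)=\int_0^1|v|^2dt,\qquad v=\Theta(Lz)\dot z .
$$

Admissible curves have $|v|\le1$, and so $|z(t)|\le t$. A superscript 0 refers to the *flat model*, in which $\Theta=\mathrm{Id}$ and $B_z=S$.

For curves vanishing at 0, write $\|\zeta\|=\|\dot\zeta\|_2$. We use the bound $|\zeta(t)|\le\sqrt t\,\|\zeta\|$ and Hardy's inequalities,

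$$
\|\zeta/t\|_2\le2\|\zeta\|,\qquad \Big\|\int_t^1f(s)s^{-1}ds\Big\|_2\le2\|f\|_2 .
$$

**Lemma A.2.** For a unit vector $u$ and small $\xi\in H_0^1([0,1],\mathbb R^r)$, there is a unique $T=T(u,\xi)$ near 1 with $\mathscr E(tTu+\xi)=1$. It is smooth in $(u,\xi)$ and in $L\in[0,R]$, with bounded derivatives, and

$$
T(u,0)=1,\qquad \partial_\xi T(u,0)=0,\qquad \partial_\xi^2T(u,0)\le-c .
$$

*Proof.* The energy is smooth on $H^1$ and $\mathscr E(tTu)=T^2$, so the implicit function theorem applies. Since $tu$ is a geodesic, $\partial_\xi T(u,0)=0$, and $-\partial_\xi^2T(u,0)$ is its index form.

There are no conjugate points below the injectivity radius, so this form is positive definite on $H^1_0$ (do Carmo 1992, chap. 11). It is a compact perturbation of an inner product equivalent to that of $H_0^1$, and is therefore coercive. Compactness in $(L,u)$ makes the constant uniform. □

Given a unit vector $u_*$, write $u=(u_*+a)/|u_*+a|$ with $a\perp u_*$. For $p=(a,\xi)$, put $z_p=tT(u,\xi)u+\xi$. Every curve of energy 1 that is $H^1$-close to $tu_*$ has this form, with $u=z(1)/|z(1)|$ and $\xi=z-tz(1)$. Conversely, each $z_p$ has length at most 1, so it is admissible after reparameterization if it lies in $U$.

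*Proof of Theorem 4.2, and of Theorem 4.1(a) when $\delta$ is bounded below.* Let $\sigma=\delta^{-2}\le\sigma_0$, and allow constants to depend on $\sigma_0$. In Theorem 4.2 we may take $\sigma_0=1$. Note that $L\le C\varepsilon$.

Divide the covariance and the work by $\delta^2$. The covariance is now $\sigma zz^\top+B_z$. Both it and $\Theta(Lz)$ differ from their flat versions by $O(\varepsilon)$ in each $C^j$ norm.

On the segment $te_k$, the $k$th eigenvalue of the flat model is $\Lambda(t)=s_k+\sigma t^2$, and it is separated from the others by at least $\eta$. On a tube of fixed radius around the segment, $W$ and $W^0$ are therefore smooth and $O(\varepsilon)$ apart in each $C^j$ norm. As in Panaretos, Pham, and Yao (2014), Weyl's inequality gives, everywhere,

$$
\eta\le s_k\le\lambda^0(z)\le\Lambda(|z|).
$$

For an admissible curve, $1-\langle e,v\rangle\ge\frac12|v-e|^2$. Hence

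$$
J(z)\le\int_0^1\Lambda+C\varepsilon-\frac\eta4\|v-e(z)\|_2^2,\qquad\text{whereas}\qquad J(te_k)\ge\int_0^1\Lambda-C\varepsilon .
$$

If $J(z)\ge J(te_k)$, it follows that $\|v-e(z)\|_2\le C\sqrt\varepsilon$. Until the curve leaves the tube,

$$
|\dot z-e_k|\le C\varepsilon+|v-e(z)|+C|z-te_k| .
$$

By Gronwall's inequality, the curve stays well inside the tube and $\|\dot z-e_k\|_2\le C\sqrt\varepsilon$. A flow therefore exists. Every flow equals $z_p$, with $u_*=e_k$ and $\|p\|\le C\sqrt\varepsilon$.

Now let $z=z_p^0$ be a curve of the flat chart, with $p$ small, and let $l\le1$ be its length. Bounding $|z(t)|$ by arc length and using $\mathscr E^0(z)=1$, we get

$$
\begin{aligned}
J^0(z)&=\int\lambda^0|\dot z|-\int\lambda^0\big(|\dot z|-\langle e^0,\dot z\rangle\big)
\le\int_0^l\Lambda-s_k\Big(l-\int\langle e^0,\dot z\rangle\Big)\\
&\le J^0(te_k)-s_k\Big(1-\int\langle e^0,\dot z\rangle\Big)=J^0(te_k)-\frac{s_k}2\|\dot z-e^0(z)\|_2^2 .
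\end{aligned}
$$

Gronwall's inequality also gives $\|p\|\le C\|\dot z-e_k\|_2\le C\|\dot z-e^0(z)\|_2$. So $J^0(z_p^0)$ has gradient zero and Hessian at most $-c$ at $p=0$.

This function has bounded third derivatives, and $J(z_p)$ differs from it by $O(\varepsilon)$ in $C^2$. Hence $J(z_p)$ is strongly concave on a fixed ball, with gradient $O(\varepsilon)$ at the center. The flow is thus unique and has $\|p\|\le C\varepsilon$. This is the first bound in (3), with $e_k$ in place of $u_L$.

Equation (1) gives $|\ddot z|\le C$. A function with bounded Lipschitz constant and $L^2$ norm $O(\varepsilon)$ has supremum $O(\varepsilon^{2/3})$, which is the second bound. In particular $\langle\dot z,e_k\rangle>0$, so the curve is simple.

It remains to compare $u_L$ with $e_1$ when $k=1$. Put $q_0(u)=u^\top Su$. On $\mathbb S_+$ we have $q_0(e_1)-q_0(u)\ge\frac\eta2|u-e_1|^2$, and Lemma A.1 gives $\|q_L-q_0\|_{C^1}\le CL$. Since $q_L(u_L)\ge q_L(e_1)$, we obtain $\frac\eta2|u_L-e_1|^2\le CL|u_L-e_1|$. Thus, for every regular length,

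$$
|u_L-e_1|\le CL.\tag{A.1}
$$

In the present case this is $O(\varepsilon)$. □

We now treat small $\delta$, for $k=1$. Note that $\varepsilon\le R\delta$. Write $z_1=\langle z,e_1\rangle$, $\hat z=z/|z|$, and $\rho=(|z|^2+\delta^2)^{1/2}$.

First-order perturbation of $\hat z\hat z^\top$ gives a constant $C_0$ such that, for $|z|\ge C_0\delta$, the top eigenvalue is simple and

$$
W(z)=\pm\big\{|z|z+\delta^2B_z\hat z+O(\delta^4/|z|^2)\big\}.\tag{A.2}
$$

For $|z|\le 2C_0\delta$ we have $|W|\le C\delta^2$.

Near the origin we need more information. For $0<\theta<1$ and $c_0=\sqrt\eta/2$, define

$$
G_\pm(\theta)=\{|z|\le c_0\delta\}\cup\{\pm z_1\ge\theta|z|\}.
$$

**Lemma A.3.** Let $s_1-s_2\ge\eta$, and let constants depend also on $\theta$. Consider bounded symmetric matrices $B$ with $\delta^2|B-S|\le c\rho^2$. For small $\varepsilon$, these include $B_z$.

(i) On $G_+\cup G_-$, the top eigenvalue of $zz^\top+\delta^2B$ is simple, and its eigenvector is not orthogonal to $e_1$.

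(ii) Orient $W$ by $\langle W,e_1\rangle>0$. On $G_+$ we have $W=\rho z+\delta^2\Phi(z,\delta,B)$, where $|\partial_z^j\partial_B^m\Phi|\le C_{jm}\rho^{-j}$.

(iii) For unit vectors with $u_1\ge\theta$, put

$$
\chi(t,\delta,u,B)=\langle\Phi(tu,\delta,B),u\rangle-u^\top Bu+\tfrac12 .
$$

Then $\chi$ and each of its derivatives in $(u,B)$ are $O(\delta^2/(t^2+\delta^2))$. Also, $\partial_u\chi=0$ at $(u,B)=(e_1,S)$.

*Proof.* The claim about $B_z$ follows from $\delta^2|B_z-S|\le C\delta^2(L|z|+\varepsilon)\le C\varepsilon\rho^2$.

Take first $B=S$. The top eigenvalue is at least $\delta^2s_1+z_1^2$. By interlacing and Weyl's inequality, the second is at most $\min(\delta^2s_1,\delta^2s_2+|z|^2)$. The gap on $G_\pm$ is therefore at least $c\rho^2$.

Suppose that a top eigenvector $e$ were orthogonal to $e_1$. The first coordinate of the eigenvector equation would give $z_1\langle z,e\rangle=0$. The eigenvalue would then be at most $\delta^2s_2$ if $z_1\ne0$, and at most $\delta^2(s_2+c_0^2)$ if $|z|\le c_0\delta$. Both contradict the lower bound. By homogeneity and compactness of the set $\{\rho=1,\ \delta\ge0\}$, these two properties persist for the stated $B$. This proves (i).

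Near $\rho=1$, the difference $W-\rho z$ is a smooth function of $(z,\delta^2,B)$. On $G_+$ it vanishes at $\delta=0$. Its quotient $\Phi$ by $\delta^2$ is thus smooth in the same variables. It is homogeneous of degree zero in $(z,\delta)$, which gives (ii).

The expansion in (A.2) gives $\Phi(z,0,B)=B\hat z-\hat z/2$. So $\chi$ vanishes at $\delta=0$, and the same argument yields the bounds in (iii). The last assertion follows from the invariance of $S$ under the reflection $2e_1e_1^\top-\mathrm{Id}$. □

*Proof of Theorem 4.1.* The leading part of the work is the same for all rays, and the next term selects among them. This is the pattern of a Lyapunov–Schmidt reduction (see Ambrosetti and Malchiodi 2006). Here the perturbation is singular at the origin, and we control it with Hardy's inequalities.

*Step 1: Nearly optimal curves are close to rays.* Fix a small $\theta$, and take $\delta\le\theta$ small enough in terms of $\theta$. In Steps 1 and 2, the constants $C$ do not depend on $\theta$.

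By Lemma A.3, each ray $tu$ with $u_1\ge\theta$ is admissible and has the plus sign in (A.2). Along any admissible curve, the sign in (A.2) is constant on each excursion outside the ball of radius $C_0\delta$. Since $\langle|z|z,v\rangle$ is the derivative of $|z|^3/3$, completed excursions contribute nothing to the leading term. Hence

$$
J(z)=\pm\tfrac13\big(|z(1)|^3-C_0^3\delta^3\big)_++O(\delta^2).
$$

Suppose that $J(z)\ge\sup J-\theta\delta^2$. Comparison with $te_1$ shows that the final sign is plus and that $\Delta:=1-|z(1)|\le C\delta^2$.

Put $u=\hat z(1)$, and define $\hat z$ as any unit vector where $z=0$. The derivative of $|z|$ is $\langle\hat z,v\rangle$ almost everywhere. Therefore

$$
t-\Delta\le|z(t)|\le t,\qquad \|v-\hat z\|_2^2\le2\int_0^1(1-\langle\hat z,v\rangle)=2\Delta .
$$

Because $\Theta\hat z=\hat z$, we have $|\dot z-\hat z|\le C|v-\hat z|$. For $t\ge2\Delta$, this gives $|d\hat z/dt|\le C|v-\hat z|/t$. Apply the second Hardy inequality on $[2\Delta,1]$ and the trivial bound on $[0,2\Delta]$ to get

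$$
\|\hat z-u\|_2+\|v-u\|_2+\|\dot z-u\|_2\le C\sqrt\Delta\le C\delta.\tag{A.3}
$$

Now integrate (A.2) over $[2C_0\delta,1]$, where $|z|>t/2$ and the sign is plus. The initial interval and the remainder each contribute $O(\delta^3)$. By (A.3) and Lemma A.1,

$$
J(z)=\tfrac13|z(1)|^3+\delta^2q_L(u)+O(\delta^3).\tag{A.4}
$$

The same computation applies to the rays $tu$ with $u_1\ge\theta$.

*Step 2: Selection of the direction.* We claim that $u_1>-2\theta$. By (A.3), $|z(t)-tu|\le C\sqrt\delta\,t$ for $t\ge c_0\delta$. If $u_1\le-2\theta$, the whole curve would lie in $G_-(\theta)$. Lemma A.3(i) would then keep $\langle W,e_1\rangle$ positive along it. This contradicts $W(z(1))=u+O(\delta^2)$.

So there is $u'\in\mathbb S_+$ with $|u-u'|\le C\theta$. Compare (A.4) for $z$ with (A.4) for a ray whose direction has first coordinate at least $\theta$ and lies within $C\theta$ of a maximizer of $q_L$ on $\mathbb S_+$. We obtain

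$$
\Big|\sup J-\tfrac13-\delta^2\max_{\mathbb S_+}q_L\Big|\le C\theta\delta^2,\qquad \frac{\Delta}{3\delta^2}+\max_{\mathbb S_+}q_L-q_L(u')\le C\theta.\tag{A.5}
$$

Since $\theta$ is arbitrary, (A.3) and (A.5) prove part (b).

Assume from now on that $L$ is $\eta$-regular. Then (A.3) and (A.5) give

$$
|u-u_L|\le C\sqrt\theta,\qquad \|z-tz(1)\|\le C\sqrt\theta\,\delta.\tag{A.6}
$$

*Step 3: Existence.* Use the chart with $u_*=u_L$. For a small constant $\tau$, let

$$
\mathcal N=\{p:|a|\le\tau,\ \|\xi\|\le\tau\delta\}.
$$

Consider either a curve $z_p$ with $p\in\mathcal N$, or a curve satisfying (A.3) and (A.6) with $\theta$ small. In both cases $|z(t)-tu|\le C\delta\sqrt t$ and $u_1\ge\eta/2$. Treating $t\le c_0\delta/2$ and $t\ge c_0\delta/2$ separately, we see that for small $\delta$ the curve lies in $G_+(\eta/4)$, with

$$
\rho(z(t))\ge c(t+\delta).
$$

Nearly optimal curves thus stay in a compact subset of $U$, and a flow exists. If $\theta$ is small in terms of $\tau$, then (A.6) shows that every flow is $z_p$ for some $p\in\mathcal N$.

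*Step 4: Uniqueness.* Apply Lemma A.3 on $G_+(\eta/4)$. Since $\langle\rho z,v\rangle$ is the derivative of $\rho^3/3$,

$$
J(z_p)=f(p)+\delta^2g(p)-\tfrac13\delta^3,\qquad f=\tfrac13(T^2+\delta^2)^{3/2},\qquad g(p)=\mathscr I(z_p).
$$

Here $\mathscr I(z)=\int_0^1\langle\omega(z),\dot z\rangle dt$ and $\omega(z)=\Theta(Lz)^\top\Phi(z,\delta,B_z)$. As $\varepsilon\le L$, the lemma gives

$$
|\nabla^j\omega|\le C_j\rho^{-j},\qquad |\nabla^j(\omega-\omega^0)|\le C_jL\rho^{-j}.\tag{A.7}
$$

Let $z=z_p$ with $p\in\mathcal N$, and let $\zeta(0)=0$. By Hardy's inequality,

$$
|D\mathscr I[\zeta]|\le C\int\Big(\frac{|\zeta||\dot z|}t+|\dot\zeta|\Big)\le C\|\zeta\|,
$$

$$
|D^2\mathscr I[\zeta,\zeta]|\le C\int\Big(\frac{|\zeta|^2(1+|\dot\xi|)}{(t+\delta)^2}+\frac{|\zeta||\dot\zeta|}t\Big)\le C\|\zeta\|^2\Big(1+\frac{\|\xi\|}\delta\Big)\le C\|\zeta\|^2 .
$$

For two variations $ty_1,ty_2$ that are linear in $t$, we likewise have

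$$
|D^3\mathscr I[ty_1,ty_2,\zeta]|\le C|y_1||y_2|\int\Big(\frac{|\zeta|(1+|\dot z|)}t+|\dot\zeta|\Big)\le C|y_1||y_2|\,\|\zeta\| .
$$

The $a$-derivatives of $z_p$ are linear in $t$. The chain rule therefore shows that $D^2g$ and $\partial_\xi\partial_a^2g$ are bounded on $\mathcal N$. At $\xi=0$,

$$
g(a,0)=\int_0^1\Big\{u^\top B(Ltu,\varepsilon)u-\tfrac12+\chi\big(t,\delta,u,B(Ltu,\varepsilon)\big)\Big\}dt.\tag{A.8}
$$

By Lemmas A.1 and A.3(iii), this equals $q_L(u)-\frac12+O(\delta)$ in $C^2$. Regularity gives $\partial_a^2q_L\le-2\eta$ at $a=0$. Hence $\partial_a^2g\le-\eta$ on $\mathcal N$, once $\tau$ and $\delta$ are small.

By Lemma A.2, $f(a,0)$ is constant and $\partial_\xi f(a,0)=0$. Taylor's formula then gives $|\partial_a^2f|\le C\|\xi\|^2$ and $|\partial_a\partial_\xi f|\le C\|\xi\|$. The same lemma gives $\partial_\xi^2f\le-c$ on $\mathcal N$. In a direction $(b,\zeta)$, the Hessian of $J(z_p)$ is therefore at most

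$$
-c\|\zeta\|^2+C\tau\delta|b|\|\zeta\|+C\tau^2\delta^2|b|^2+\delta^2\big(-\eta|b|^2+C|b|\|\zeta\|+C\|\zeta\|^2\big).
$$

Choose $\tau$, then $\theta$, and then $\delta_0$ small. For $\delta\le\delta_0$, we conclude that on $\mathcal N$

$$
D^2J\big[(b,\zeta),(b,\zeta)\big]\le-c\big(\delta^2|b|^2+\|\zeta\|^2\big).\tag{A.9}
$$

The set $\mathcal N$ is convex, so the flow is unique.

*Step 5: The rate.* We bound the gradient at $p=0$, where $Df=0$.

Differentiate (A.8) in $a$. Since $u_L$ is a critical point of $q_L$, the first term contributes $O(\varepsilon)$. For the last term, use Lemma A.3(iii) and the mean value theorem, together with (A.1) and $|B(Ltu,\varepsilon)-S|\le CL$. Its derivative is then at most $CL\delta^2/(t^2+\delta^2)$, whose integral is $O(L\delta)=O(\varepsilon)$. Thus $|\partial_ag(0)|\le C\varepsilon$.

For $\zeta\in H_0^1$, we have $D\mathscr I^0(te_1)[\zeta]=0$. For longitudinal $\zeta$ this holds because $\mathscr I^0$ is a line integral, and for transversal $\zeta$ it holds by reflection symmetry. By (A.1) and the bound on second derivatives, $|D\mathscr I^0(tu_L)[\zeta]|\le CL\|\zeta\|$. By (A.7), the same bound holds for $\mathscr I$. Hence $\|\partial_\xi g(0)\|\le CL$.

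Combining the two estimates and using $\delta L=\varepsilon$,

$$
|DJ(0)[(b,\zeta)]|\le C\delta\varepsilon\,(\delta|b|+\|\zeta\|).
$$

The flow satisfies $J(z_p)\ge J(z_0)$, so (A.9) gives $\delta|a|+\|\xi\|\le C\delta\varepsilon$. This proves the first bound in (3).

The part $\rho z$ of $W$ is a gradient. The right side of the differential equation in (1) is therefore $O(\delta^2/\rho)=O(\delta)$, while $\mu\ge\frac12$. Thus $|\ddot z|\le C$, and the second bound and simplicity follow as before.

This proves (a) for $\delta\le\delta_0$. The case $\delta\ge\delta_0$ was proved above, with $\sigma_0=\delta_0^{-2}$. □

*Proof of Proposition 4.1.* Put $w=e(\bar x)-\dot\gamma(0)$ and $\nu=e(\bar x)+\dot\gamma(0)$, so that $w\perp\nu$. Since $e(\bar x)=e_1+O(\varepsilon)$, (3) gives $\langle\nu,\dot\gamma\rangle>0$ throughout.

Let $b$ be a smooth cutoff that equals 1 near 0 and vanishes on $[1,\infty)$. Define $\gamma_s(t)=\gamma(t)+t\,b(t/s)\,w$. This curve has initial velocity $e(\bar x)$. It is regular and simple, because $\langle\nu,\dot\gamma_s\rangle>0$.

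As $s\to0$, the curve converges uniformly to $\gamma$, and its length and work converge to those of $\gamma$. Parameterizing by arc length and truncating at length $L$ gives curves in $\Gamma$ whose work tends to $\mathscr L(\gamma)$. The remaining assertions follow from the uniqueness of $\gamma$. □

*Proof of Corollary 5.1.* Under the conditions of (a), (4) gives $q_L(e_1)-q_L(u)\ge\frac12\eta^2|u-e_1|^2$ on $\mathbb S_+$. So Theorem 4.1(a) applies, with $\eta^2/2$ in place of $\eta$.

The reflection is the differential of an isometry that fixes $\bar x$. If it preserves the law of $Z$, this isometry maps flows to flows. The unique flow is then fixed by it and lies on the axis. Being smooth, of unit speed, and subject to (3), it equals $\exp_{\bar x}(te_1)$.

Part (b) follows from (4) and Theorem 4.1(b). □

*Proof of Proposition 5.1.* Let $A=\operatorname{diag}(\alpha_j)$. The kernel-weighted law of $X-x$ is Gaussian, with mean $-Ax$ and covariance $\operatorname{diag}(\beta_j)$. Hence

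$$
\Sigma_h(x)=\operatorname{diag}(\beta_j)+Axx^\top A .
$$

For $j\ge k$ and $t\le L$, we have $\beta_k-\beta_j=h^2(\alpha_j-\alpha_k)\ge t^2(\alpha_j^2-\alpha_k^2)$. So, for $|x|\le t$ and a unit vector $y$ in the span of $e_k,\dots,e_r$,

$$
y^\top\Sigma_h(x)y\le\sum_{j\ge k}(\beta_j+t^2\alpha_j^2)y_j^2\le\beta_k+t^2\alpha_k^2 .
$$

By the Courant–Fischer theorem, $\lambda(\gamma(t))\le\beta_k+t^2\alpha_k^2$ along every admissible curve.

On the segment $te_k$, this value is the $k$th eigenvalue, it is simple, and its eigenvector is $e_k$. The segment is therefore optimal. Any other optimal curve must satisfy $\dot\gamma=e(\gamma)$ almost everywhere, and so it coincides with the segment by uniqueness for ordinary differential equations. □

## REFERENCES

Akhøj, M., Benn, J., Grong, E., Sommer, S., and Pennec, X. (2023), "Principal Subbundles for Dimension Reduction," arXiv:2307.03128.

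Ambrosetti, A., and Malchiodi, A. (2006), *Perturbation Methods and Semilinear Elliptic Problems on $\mathbb R^n$*, Basel: Birkhäuser.

Cannarsa, P., and Sinestrari, C. (2004), *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Boston: Birkhäuser.

do Carmo, M. P. (1992), *Riemannian Geometry*, Boston: Birkhäuser.

Dragović, V., and Gajić, B. (2022), "Orthogonal and Linear Regressions and Pencils of Confocal Quadrics," arXiv:2209.01679.

Fletcher, P. T., Lu, C., Pizer, S. M., and Joshi, S. (2004), "Principal Geodesic Analysis for the Study of Nonlinear Statistics of Shape," *IEEE Transactions on Medical Imaging*, 23, 995–1005.

Hastie, T., and Stuetzle, W. (1989), "Principal Curves," *Journal of the American Statistical Association*, 84, 502–516.

Lazar, D., and Lin, L. (2017), "Scale and Curvature Effects in Principal Geodesic Analysis," *Journal of Multivariate Analysis*, 153, 64–82.

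Liu, H., Yao, Z., Leung, S., and Chan, T. F. (2017), "A Level Set Based Variational Principal Flow Method for Nonparametric Dimension Reduction on Riemannian Manifolds," *SIAM Journal on Scientific Computing*, 39, A1616–A1646.

Panaretos, V. M., Pham, T., and Yao, Z. (2014), "Principal Flows," *Journal of the American Statistical Association*, 109, 424–436.

Pennec, X. (2019), "Curvature Effects on the Empirical Mean in Riemannian and Affine Manifolds: A Non-Asymptotic High Concentration Expansion in the Small-Sample Regime," arXiv:1906.07418.

Yao, Z., Eltzner, B., and Pham, T. (2016), "Principal Sub-manifolds," arXiv:1604.04318; *Statistica Sinica*, doi:10.5705/ss.202021.0163.

Yao, Z., Xia, Y., and Fan, Z. (2019), "Random Fixed Boundary Flows," arXiv:1904.11332.

Yao, Z., and Zhang, Z. (2020), "Principal Boundary on Riemannian Manifolds," *Journal of the American Statistical Association*, 115, 1435–1448.
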